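\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tM}{\widetilde{\mathcal{M}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\mB}{m_{\mathcal{B}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[The Brownian limit in testing shape restrictions]{\textbf{A SHORT PROOF OF THE BROWNIAN LIMIT IN TESTING NONPARAMETRIC SHAPE RESTRICTIONS}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Shape restrictions, B-splines, Khmaladze's transformation, recursive residuals, invariance principle.}

\begin{abstract}
Komarova and Hidalgo test shape restrictions on a regression function by applying Khmaladze's transformation, with a growing number of B-splines, to the partial sums of the residuals. We give a short proof of their main theorem, that the transformed process converges to a time-changed Brownian motion. The proof rests on the orthogonality of nested least squares residuals and on one inequality for polynomials. It needs neither martingales nor limit theory for Gram matrices, and it keeps the original trimming, moment condition and growth rates. Two hypotheses that the original proof uses tacitly are made explicit, and we show that neither can be omitted.
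\end{abstract}

\maketitle

\section{\textbf{INTRODUCTION}}

Partial sums of residuals are a standard basis for checking a regression model, see Stute \cite{Stute}. Their limit distribution is affected by the estimation of the model. Khmaladze's \cite{Khm} transformation removes this effect, as Stute et al.\ \cite{STZ} showed for parametric regressions. Komarova and Hidalgo \cite{KH} carried the idea over to qualitative hypotheses, such as monotonicity or convexity, in the model
\begin{equation}
y_i=m(x_i)+u_i,\qquad E[u_i\mid x_i]=0,\qquad i=1,\ldots,n.
\end{equation}
They approximate $m$ by $L$ B-splines, where $L$ grows with $n$. Their main result is that the transformed partial sums converge to a time-changed Brownian motion. This is their Theorem 1 for the errors and their Theorem 2 for the residuals.\footnote{Numbering and comments refer to the arXiv version of \cite{KH} dated 7 June 2020.}

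The proof in \cite{KH} studies the $L\times L$ Gram matrix of the observations to the right of a moving point. This matrix degenerates whenever the point approaches a knot. The proof therefore rescales it, bounds the moments of the rescaled basis, and establishes a pointwise and then a uniform law of large numbers for the rescaled matrix. A martingale central limit theorem and a long tightness calculation follow.

Our aim is to reach the same conclusion without these steps. Given the regressors, the sum of the transformed errors over a set $I$ of indices is a linear form $\ip{a_I}{u}$ in independent variables. We show that
\begin{equation*}
\|a_I\|^2\le K|I|,\qquad \|a_I\|^2=|I|+o(n),\qquad
\|a_I\|_\infty^2\le K\Big(\log^4 n+\frac{|I|L}{n}\Big).
\end{equation*}
Two facts are responsible. Residuals from nested regressions are orthogonal, whether or not the Gram matrices are singular. And a polynomial of fixed degree cannot concentrate its sum of squares on a few sample points. Once the three estimates are known, Lyapunov's theorem and Kolmogorov's criterion finish the proof.

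\subsection{\textbf{LITERATURE REVIEW ON RECURSIVE RESIDUALS}}

The orthogonality of recursive residuals is classical, see Brown et al.\ \cite{BDE}. It is used in \cite{KH} to compute covariances. Closest to our approach is Sen \cite{Sen}, who treats recursive residuals as a triangular orthonormal transformation of the errors and derives invariance principles from that representation. We borrow this point of view. Sakhanenko et al.\ \cite{SKS} improve Sen's conditions for one regressor, and Bischoff \cite{Bis} discusses triangular arrays for a constant regression. Roberts \cite{Rob} gives a linear algebraic account of Khmaladze's transformation. Comparing the supremum of a polynomial piece with its empirical norm is a familiar device in spline regression, see Huang \cite{Huang}.

What we add is Lemma \ref{weights}, which obtains the three estimates directly for a growing spline basis and for the trimmed residuals of \cite{KH}, which are no longer orthogonal. We know of no proof of the theorem other than that of Komarova and Hidalgo.

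Section \ref{sec:cond} fixes the basis and the conditions. Section \ref{sec:khm} states the results and explains the role of their hypotheses, and Section \ref{sec:concl} concludes. Appendix A derives the results from two lemmas, which are proved in Appendix B.

\section{\textbf{METHODOLOGY AND REGULARITY CONDITIONS}}\label{sec:cond}

Throughout, $K$ is a positive constant that does not depend on $n$ and may change from line to line. Inequalities are asserted for all large $n$. We write $\cI$ for the indicator function, $|J|$ for the length of an interval and $|I|$ for the cardinality of a finite set.

\subsection{\textbf{B-SPLINES}}

Fix a degree $q\ge1$. The knots $z_r=r/L'$ divide $[0,1)$ into the \emph{cells} $J_r=[z_{r-1},z_r)$, $r=1,\ldots,L'$. Let $p_1,\ldots,p_L$, with $L=L'+q$, be the B-splines of degree $q$, the two end knots having multiplicity $q+1$. We use the following facts from de Boor \cite[Chapters IX--XII]{deBoor}. The $p_\ell$ are nonnegative, sum to one and have $q-1$ continuous derivatives. Those that are nonzero on $J_r$ are $p_r,\ldots,p_{r+q}$, and on $J_r$ they form a basis of the polynomials of degree at most $q$. A twice continuously differentiable function is within uniform distance $O(L^{-2})$ of their span.

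As in \cite[Section 3.1]{KH}, the vector of regressors $\bP(x)$ is either $(p_1(x),\ldots,p_L(x))'$ or the shorter vector that absorbs some equalities $\beta_\ell=\beta_{\ell+1}$ between coefficients by adding up the corresponding B-splines. We take $\bP$ to be nonrandom and denote the span of its components by $\cS$. It has two properties.

\begin{itemize}
\item[(a)] Every $s\in\cS$ is a polynomial of degree at most $q$ on each cell.
\item[(b)] If $r<L'$ and $s$ is a linear combination of those components of $\bP$ that do not vanish identically on $[z_r,1]$, then
\begin{equation}\label{extend}
\sup_{J_r}|s|\le K\sup_{J_{r+1}}|s|.
\end{equation}
\end{itemize}
To see (b), write $s=\sum_\ell\beta_\ell p_\ell$. Either $\beta_r=0$ or $\beta_r=\beta_{r+1}$, so the left side of \eqref{extend} is at most $\max_{r<\ell\le r+q}|\beta_\ell|$. This is bounded by the right side, by equivalence of norms for polynomials on $J_{r+1}$. The constant is uniform because only finitely many local bases occur after the cell is rescaled.

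The proofs of Theorems \ref{th1} and \ref{th2} apply to any other nonrandom $\bP$ with these two properties. Property (b) is needed only for the trimming.

\subsection{\textbf{REGULARITY CONDITIONS}}

\begin{description}
\item[\emph{Condition C1}] The pairs $(x_i,u_i)$ are independent and identically distributed. The regressor takes values in $[0,1]$ and has distribution function $F_X$, with a density $f_X$ bounded away from zero and infinity. Moreover $E[u_i\mid x_i]=0$, $E[u_i^2\mid x_i]=\sigma_u^2>0$ and $Eu_i^4<\infty$.
\item[\emph{Condition C2}] $m$ has two continuous derivatives on $[0,1]$.
\item[\emph{Condition C3}] $L^2/n\to0$ and $n/L^4\to0$.
\end{description}

These are the conditions of \cite{KH}, with two differences. Three derivatives are required there. Also, the upper bound on $f_X$ is not listed there, although the proof uses it, for instance to give an interval of length $n^{-\varsigma}$ probability $O(n^{-\varsigma})$. Example \ref{ex:density} shows that the theorem is false without it.

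For the residuals we need a nonrandom $\mB\in\cS$ such that
\begin{equation}\label{bias}
\sup_{[0,1]}|m-\mB|=o(n^{-1/2}).
\end{equation}
For the full basis this follows from Conditions C2 and C3. For a shorter $\bP$ it says that the approximating spline satisfies the absorbed equalities, which the proof in \cite{KH} also uses.

\section{\textbf{KHMALADZE'S TRANSFORMATION}}\label{sec:khm}

\subsection{\textbf{THE BROWNIAN LIMIT}}

Fix $1/2<\varsigma<1$. The \emph{trimmed} indices are those just to the left of a knot,
\begin{equation*}
T_r=\{i:\ z_r-n^{-\varsigma}\le x_i<z_r\},\qquad T=T_1\cup\cdots\cup T_{L'}.
\end{equation*}
Put $\widetilde x_i=z_r$ for $i\in T_r$ and $\widetilde x_i=x_i$ for $i\notin T$. With $\bP_k=\bP(x_k)$, and $A^+$ the Moore--Penrose inverse of $A$, define
\begin{gather*}
A_n(x)=\frac1n\sum_{k=1}^n\bP_k\bP_k'\,\cI(x_k\ge x),\qquad
C_n(x)=\frac1n\sum_{k=1}^n\bP_ku_k\,\cI(x_k\ge x),\\
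v_i=u_i-\bP_i'A_n^+(\widetilde x_i)C_n(\widetilde x_i),\qquad
\cM_n(x)=\frac1{n^{1/2}}\sum_{i=1}^nv_i\,\cI(x_i<x).
\end{gather*}
This is the process of \cite{KH}. The version \emph{without trimming} is obtained by taking every $T_r$ empty. Let $\mathcal U=\sigma_u\mathcal B\circ F_X$, where $\mathcal B$ is a standard Brownian motion, and let $\Rightarrow$ denote weak convergence in the uniform metric on $[0,1]$.

\begin{theorem}\label{th1}
Under Condition C1 and $L^2/n\to0$, we have $\cM_n\Rightarrow\mathcal U$, with or without trimming.
\end{theorem}

Given an estimator $\widehat m\in\cS$, define $\widehat v_i$ and $\tM_n$ in the same way from the residuals $\widehat u_i=y_i-\widehat m(x_i)$. In \cite{KH}, $\widehat m$ is a least squares estimator under linear constraints, and the binding ones are absorbed into $\bP$. Since the others are slack, $\widehat m$ is a local, and hence a global, minimizer of the sum of squares over $\cS$. The proof in \cite{KH} treats $\bP$ as nonrandom, as we do. Example \ref{ex:binding} shows that this restriction cannot be removed.

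\begin{theorem}\label{th2}
Assume Conditions C1--C3 and \eqref{bias}, and let $\widehat m$ be the least squares fit in $\cS$. Then $\tM_n\Rightarrow\mathcal U$. Without trimming, the same holds for every estimator $\widehat m\in\cS$.
\end{theorem}

\begin{corollary}
For the least squares fit in Theorem \ref{th2}, put $\widehat\sigma_u^2=n^{-1}\sum_i\widehat u_i^2$. Then $\tM_n/\widehat\sigma_u\Rightarrow\mathcal B\circ F_X$.
\end{corollary}

\begin{proof}
The projection of the error vector on $\cS$ has expected squared norm at most $\sigma_u^2L$. With \eqref{bias} this gives $\sum_i(\widehat u_i-u_i)^2=O_p(L)$, so $\widehat\sigma_u^2\to\sigma_u^2$ in probability.
\end{proof}

We use the following notation from now on. Label the observations so that $x_1<\cdots<x_n$. Identify a function $s$ with the vector $(s(x_k))_{k=1}^n$ in $\mathbb R^n$, which carries the usual inner product, Euclidean norm $\|\cdot\|$, maximum norm $\|\cdot\|_\infty$ and unit vectors $e_i$. Then
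\begin{equation}\label{ai}
v_i=\ip{a_i}{u},\qquad a_i=e_i-g_i,\qquad
g_i(k)=\frac1n\bP_i'A_n^+(\widetilde x_i)\bP_k\,\cI(x_k\ge\widetilde x_i).
\end{equation}
For a set $I$ of indices, $a_I=\sum_{i\in I}a_i$ and $g_I=\sum_{i\in I}g_i$.

Given the regressors and $u_{i+1},\ldots,u_n$, the mean of $v_i$ is $-\sum_{k>i}g_i(k)u_k$, which is not zero in general. So the $v_i$ are not martingale differences for the $\sigma$-fields used in \cite[Lemma 5]{KH}. Our proof does not need them to be.

\subsection{\textbf{ROLE OF THE CONDITIONS}}

Nothing in this subsection is used to prove Theorems \ref{th1} and \ref{th2}. In the examples $m=0$, Condition C3 holds, and the errors are standard normal and independent of the regressors. Bounds on random quantities hold with probability tending to one.

\begin{example}[unbounded density]\label{ex:density}
Let $f_X(x)$ be proportional to $1+(1/2-x)^{-7/8}$ for $x<1/2$ and constant on $[1/2,1]$. Take the full basis with $L'$ even, and let $z_r=1/2$ and $I=T_r$. Then $|I|$ is of order $n^{1-\varsigma/8}$. The spline $s=p_{r+1}+\cdots+p_{r+q}$ is reproduced by the fit on $[1/2,1]$, and $s(x_i)\ge1/2$ for $i\in I$. As $g_I$ is supported on the observations in $[1/2,1]$,
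\begin{equation*}
|I|/2\le\ip{g_I}{s}\le K\|g_I\|(n/L)^{1/2}.
\end{equation*}
The increment $n^{-1/2}\ip{a_I}{u}$ of $\cM_n$ is therefore conditionally normal with variance at least $\|g_I\|^2/n\ge K^{-1}Ln^{-\varsigma/4}\to\infty$. So $\cM_n$ is not tight.
\end{example}

\begin{example}[a basis selected by the responses]\label{ex:binding}
Let $x_i$ be uniform. Test that $m$ is a nonnegative constant, through $\beta_1=\cdots=\beta_L\ge0$, and absorb whichever constraints bind. Let $\bar u$ be the mean of the errors. If $\bar u<0$, all constraints bind, no regressor is left, and $\tM_n(1)=n^{1/2}\bar u<0$. If $\bar u>0$, then $\bP=1$ and the residuals $u_i-\bar u$ are independent of $\bar u$. By Theorem \ref{th2}, $\tM_n(1)$ is then negative with conditional probability tending to $1/2$. Hence $\Pr\{\tM_n(1)<0\}\to3/4$, and the limit is not $\mathcal U$.
\end{example}

One might instead keep $\bP$ fixed and impose constraints on $\widehat m$ without absorbing them. Theorem \ref{th2} covers this case when there is no trimming. With trimming, the transformation does not annihilate $\cS$ exactly. The error is governed by $\tau=L'n^{-\varsigma}$, the trimmed fraction of a cell.

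\begin{proposition}\label{prop}
Assume Conditions C1--C3 and \eqref{bias}. Let $\widehat m$ minimize the sum of squares over any subset of $\cS$ that contains $\mB$. If $L^{1/2}\tau^{q+1}\to0$, then $\tM_n\Rightarrow\mathcal U$.
\end{proposition}

The rate condition follows from Condition C3 when $\varsigma\ge(2q+3)/(4q+4)$, which is $9/16$ for cubic splines. It is sharp.

\begin{example}[constraints that are not absorbed]
Let $x_i$ be uniform, take the full basis, and fit $\widehat m=\sum_\ell\widehat b_\ell p_\ell$ subject to $\widehat b_\ell\ge0$. The first order conditions give
\begin{equation*}
\ip{p_r}{u}\le\ip{p_r}{\widehat m}\le K\frac nL\sum_{|\ell-r|\le q}\widehat b_\ell .
\end{equation*}
Let $r$ run through the multiples of $2q+1$ below $L'-q$. The left sides are conditionally independent centred normal variables with variances of order $n/L$, so a fixed fraction of them exceed $(n/L)^{1/2}$. Hence $\sum_{r<L'}\widehat b_r\ge K^{-1}L^{3/2}n^{-1/2}$. For $i\in T_r$ with $r<L'$ we have $\ip{a_i}{\widehat m}=\widehat b_rp_r(x_i)$, and $p_r(x)\ge(L'(z_r-x))^q/q!$ on $J_r$. All other $\ip{a_i}{\widehat m}$ are nonnegative. It follows that
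\begin{equation*}
\cM_n(1)-\tM_n(1)\ge K^{-1}n^{1/2-\varsigma}\tau^q\sum_{r<L'}\widehat b_r\ge K^{-1}L^{1/2}\tau^{q+1}.
\end{equation*}
By Theorem \ref{th1}, $\tM_n\Rightarrow\mathcal U$ fails unless the right side tends to zero.
\end{example}

\section{\textbf{CONCLUSION}}\label{sec:concl}

The Brownian limit of Komarova and Hidalgo follows from the nesting of the regressions and from the fact that a spline is a polynomial on each cell. The degeneracy of the Gram matrices plays no part, because only the associated projections enter the proof. The argument also shows that the trimming can be dropped. We have not revisited the results of \cite{KH} on nonlinear constraints, local power or the bootstrap.

\section{\textbf{APPENDIX A}}

\subsection{\textbf{PROOF OF THEOREM \ref{th1}}}

Let $Z_n$ be the polygonal line with $Z_n(j/n)=n^{-1/2}\sum_{i\le j}v_i$ for $j=0,\ldots,n$. Then $\cM_n=Z_n\circ F_n$, where $F_n(x)=n^{-1}\sum_i\cI(x_i<x)$ converges uniformly to $F_X$ almost surely. So it suffices to show that $Z_n\Rightarrow\sigma_u\mathcal B$.

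It is enough to prove this conditionally on the regressors, along an arbitrary sequence of designs from the sets $\mathcal E_n$ of Lemma \ref{design}. The vectors $a_i$ are then fixed and satisfy Lemma \ref{weights}. The $u_k$ are independent, with mean zero, variance $\sigma_u^2$ and $\sum_kEu_k^4\le Kn$.

\smallskip
\noindent\textbf{(a)} \emph{Finite dimensional distributions.}
Take $0=t_0<\cdots<t_h\le1$ and real numbers $\theta_1,\ldots,\theta_h$. Put $I_l=\{i:nt_{l-1}<i\le nt_l\}$ and $c=\sum_l\theta_la_{I_l}$. Applying \eqref{W2} to two disjoint sets and to their union shows that $\ip{a_{I_l}}{a_{I_{l'}}}=o(n)$ for $l\ne l'$. Hence $\|c\|^2/n\to\sum_l\theta_l^2(t_l-t_{l-1})$. By \eqref{W3},
\begin{equation*}
\frac1{n^2}\sum_kc(k)^4Eu_k^4\le\frac{K\|c\|_\infty^4}{n}\le K\,\frac{\log^8n+L^2}{n}\to0 .
\end{equation*}
By Lyapunov's theorem, $n^{-1/2}\ip cu$ is asymptotically normal with mean zero and variance $\sigma_u^2\sum_l\theta_l^2(t_l-t_{l-1})$. The interpolation is negligible because $Ev_i^2\le K$ by \eqref{W1}. The Cram\'er--Wold device gives the required limits.

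\smallskip
\noindent\textbf{(b)} \emph{Tightness.}
Fix $M>0$. Let $\mu_k$ be the mean of $u_k\cI(|u_k|\le Mn^{1/4})$, and put $\xi_k=u_k\cI(|u_k|\le Mn^{1/4})-\mu_k$. Define $Z_n^M$ as $Z_n$, with $\xi$ in place of $u$. We have $E\xi_k^2\le\sigma_u^2$ and $E\xi_k^4\le4M^2\sigma_u^2n^{1/2}$. So \eqref{W1}, \eqref{W3} and $L\le n^{1/2}$ give, for $1\le|I|\le n$,
\begin{align*}
E\ip{a_I}{\xi}^4&\le3\sigma_u^4\|a_I\|^4+4M^2\sigma_u^2n^{1/2}\|a_I\|_\infty^2\|a_I\|^2\\
&\le K_M\big(|I|^2+|I|\,n^{1/2}\log^4n\big)\le K_M\,n^{3/4}|I|^{5/4}.
\end{align*}
Thus $E|Z_n^M(t)-Z_n^M(t')|^4\le K_M|t-t'|^{5/4}$ at the points $j/n$, and by linear interpolation for all $t,t'$. By Kolmogorov's criterion \cite[Theorem 12.3]{Bil}, continuous processes that start at zero and satisfy such a bound, with an exponent greater than one, form a tight sequence.

It remains to remove the truncation. The probabilities $\pi_k=\Pr\{|u_k|>Mn^{1/4}\}$ sum to at most $K/M^4$. Since $Eu_k=0$, the Cauchy--Schwarz inequality gives $\mu_k^2\le\sigma_u^2\pi_k$. So with probability at least $1-K/M^4$ we have $\|u-\xi\|=\|\mu\|\le K/M^2$, and then $\sup|Z_n-Z_n^M|\le K/M^2$ by \eqref{W1}. Here $K$ does not depend on $M$. As $M$ is arbitrary, $Z_n$ is tight.\hfill$\blacksquare$

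\subsection{\textbf{PROOF OF THEOREM \ref{th2}}}

Let $H$ be the orthogonal projection of $\mathbb R^n$ on $\cS$, and let $d=m-\mB$. By \eqref{bias}, $\|d\|\to0$. Since $\widehat u=(u+d)-H(u+d)$,
\begin{equation*}
\widehat v_i=\ip{\widehat a_i}{u+d},\qquad \widehat a_i=a_i-Ha_i .
\end{equation*}
By Lemma \ref{weights}, $Ha_I=Ha_{I\cap T}$, and this element of $\cS$ has squared norm at most $K|I\cap T|=o(n)$. By \eqref{cell}, $\|Ha_I\|_\infty^2\le K|I|L/n$. So the $\widehat a_i$ also satisfy \eqref{W1}--\eqref{W3}, which is all that the proof of Theorem \ref{th1} used about the weights. By \eqref{W1}, the contribution of $d$ to $\tM_n$ is uniformly at most $K\|d\|$. This proves the first claim.

Without trimming every $a_i$ is orthogonal to $\cS$, so $\tM_n$ is the same for all $\widehat m\in\cS$.\hfill$\blacksquare$

\subsection{\textbf{PROOF OF PROPOSITION \ref{prop}}}

Put $s=\widehat m-\mB$, so that $\widehat u=u+d-s$. From $\|\widehat u\|\le\|u+d\|$ we get $\|s\|\le2\|H(u+d)\|=O_p(L^{1/2})$. By \eqref{cell}, $\sum_r\sup_{J_r}s^2=O_p(L^2/n)$.

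Let $i\in T_r$ with $r<L'$. Then $\ip{a_i}{s}=(s-\phi_s)(x_i)$, where $\phi_s$ is the fit to $s$ on $[z_r,1]$ defined in Step 2 of the proof of Lemma \ref{weights}. The spline $s-\phi_s$ vanishes at the observations in $J_{r+1}$, and hence on that cell. Having $q-1$ continuous derivatives, it is a multiple of $(z_r-x)^q$ on $J_r$. Applying \eqref{extend} to $\phi_s$ gives
\begin{equation*}
|\ip{a_i}{s}|\le\tau^q\sup_{J_r}|s-\phi_s|\le K\tau^q\sup_{J_r\cup J_{r+1}}|s| .
\end{equation*}
For $i\in T_{L'}$ we have $\ip{a_i}{s}=s(x_i)$, and for $i\notin T$ we have $\ip{a_i}{s}=0$. Since $|T_r|\le Kn\tau/L$, the Cauchy--Schwarz inequality yields
\begin{equation*}
n^{-1/2}\sum_i|\ip{a_i}{s}|=O_p\big(L^{1/2}\tau^{q+1}+\tau\big)=o_p(1).
\end{equation*}
The contribution of $d$ is negligible as before. So $\sup|\tM_n-\cM_n|=o_p(1)$, and Theorem \ref{th1} applies.\hfill$\blacksquare$

\section{\textbf{APPENDIX B}}

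In this appendix we assume Condition C1 and $L^2/n\to0$. Let $N(J)$ be the number of $x_k$ in $J$.

\begin{lemma}\label{design}
There are sets $\mathcal E_n$ of designs, with probability tending to one, on which the following hold. The $x_k$ are distinct points of $(0,1)$ and $\sum_kE[u_k^4\mid x_k]\le Kn$. For every interval $J\subset[0,1]$ with $N(J)\ge\log^2n$ and every polynomial $p$ of degree at most $q$,
\begin{equation}\label{poly}
\sup_Jp^2\le\frac K{N(J)}\sum_{x_k\in J}p(x_k)^2 .
\end{equation}
For every $r$,
\begin{equation}\label{cell}
\sup_{J_r}p^2\le\frac{KL}n\sum_{x_k\in J_r}p(x_k)^2
\end{equation}
and $|T_r|\le Kn^{1-\varsigma}=o(n/L)$. In particular $|T|=o(n)$.
\end{lemma}

\begin{proof}
The bound on the fourth moments is the law of large numbers. Divide $[0,1]$ into $\lfloor n\inf f_X/(24\log n)\rfloor$ equal bins. The count of a bin is binomial with mean $\nu\ge24\log n$. By Chernoff's inequality it falls outside $[\nu/2,3\nu/2]$ with probability at most $2e^{-\nu/12}\le2n^{-2}$. So with probability tending to one no count does, and then every interval $J\subset[0,1]$ satisfies
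\begin{equation}\label{count}
K^{-1}n|J|-K\log n\le N(J)\le Kn|J|+K\log n .
\end{equation}

By equivalence of norms and scaling, $\sup_J|p'|\le K|J|^{-1}\sup_J|p|$. Hence $|p|\ge\frac12\sup_J|p|$ on a subinterval of $J$ of length $|J|/K$. If $N(J)\ge\log^2n$, then by \eqref{count} this subinterval contains at least $N(J)/K$ observations. This proves \eqref{poly}. Finally \eqref{count} gives $N(J_r)\ge n/(KL)$ and the bound on $|T_r|$.
\end{proof}

\begin{lemma}\label{weights}
On $\mathcal E_n$, the vectors $a_i$ with $i\notin T$ are orthogonal to $\cS$, and uniformly in $I\subset\{1,\ldots,n\}$,
\begin{align}
\|a_I\|^2&\le K|I|,\label{W1}\\
\|a_I\|^2&=|I|+o(n),\label{W2}\\
\|a_I\|_\infty^2&\le K\big(\log^4n+|I|L/n\big).\label{W3}
\end{align}
\end{lemma}

\begin{proof}
For $c\in\mathbb R^n$, regress $c(j),\ldots,c(n)$ on $\bP_j,\ldots,\bP_n$. Let $H_jc$ be the vector of fitted values and $Q_jc$ the vector of residuals, both with zeros in the first $j-1$ places. Both maps are orthogonal projections. The range of $Q_j$ consists of the vectors that are supported on $\{j,\ldots,n\}$ and orthogonal to $\cS$. These ranges decrease with $j$, so $Q_jQ_i=Q_j$ for $i<j$. Consequently, if $i<j$ and $c$ vanishes on $\{j,\ldots,n\}$, then
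\begin{equation}\label{orth}
\ip{Q_ic}{Q_jw}=\ip{Q_jc}{w}=0\qquad\text{for all }w\in\mathbb R^n.
\end{equation}

\smallskip
\noindent\emph{STEP 1: untrimmed indices.}
For $i\notin T$, \eqref{ai} says that $g_i=H_ie_i$ and $a_i=Q_ie_i$. These $a_i$ are orthogonal to $\cS$ and, by \eqref{orth}, to one another. Moreover $\|g_i\|^2=g_i(i)$ and $\|a_i\|^2=1-g_i(i)$.

Let $x_i\in J_r$. Put $\gamma_i=\max_{x_k\in J_r}|g_i(k)|\le1$ and $N_i=N([x_i,z_r))$. The vector $g_i$ vanishes to the left of $x_i$ and is a polynomial on $[x_i,z_r)$. If $N_i\ge\log^2n$, then \eqref{poly} gives $\gamma_i^2\le K\|g_i\|^2/N_i\le K\gamma_i/N_i$, so $\gamma_i\le K/N_i$. Within a cell the $N_i$ are distinct positive integers. Therefore
\begin{equation}\label{harm}
\sum_{i\notin T,\ x_i\in J_r}\gamma_i\le\log^2n+K\sum_{N=1}^n\frac1N\le K\log^2n .
\end{equation}
Summing over the cells and using orthogonality,
\begin{equation}\label{untrim}
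|I\setminus T|-KL\log^2n\le\|a_{I\setminus T}\|^2\le|I\setminus T| .
\end{equation}

\smallskip
\noindent\emph{STEP 2: trimmed indices.}
If $i\in T_{L'}$, then $g_i=0$. Let $i\in T_r$ with $r<L'$, and let $j=j_r$ be the first index in $J_{r+1}$. For $c\in\mathbb R^n$ consider the fitted spline
\begin{equation*}
\phi_c(x)=\bP(x)'A_n^+(z_r)\,\frac1n\sum_{k\ge j}\bP_kc(k).
\end{equation*}
It satisfies $\phi_c(x_i)=\ip{g_i}{c}$, and $\phi_c(x_k)=(H_jc)(k)$ for $k\ge j$. A component of $\bP$ that vanishes on $[z_r,1]$ gives a zero row of the symmetric matrix $A_n(z_r)$, and hence of $A_n^+(z_r)$. So \eqref{extend} applies to $\phi_c$, and with \eqref{cell} it gives
\begin{equation*}
\ip{g_i}{c}^2\le\frac{KL}n\sum_{x_k\in J_{r+1}}(H_jc)(k)^2 .
\end{equation*}
Thus $\ip{g_i}{c}$ is a linear functional of the restriction of $H_jc$ to $J_{r+1}$, with squared norm at most $KL/n$. Write it as $\ip{\lambda_i}{H_jc}$, where $\lambda_i$ is supported on the observations in $J_{r+1}$ and $\|\lambda_i\|^2\le KL/n$. As $c$ is arbitrary,
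\begin{equation*}
g_i=H_j\lambda_i=\lambda_i-Q_j\lambda_i .
\end{equation*}

Put $\Lambda_r=\sum_{i\in I\cap T_r}\lambda_i$. Since $|T_r|\le n/L$, we have $\|\Lambda_r\|^2\le K|I\cap T_r|^2L/n\le K|I\cap T_r|$. The $\Lambda_r$ are mutually orthogonal because their supports are disjoint. The $Q_{j_r}\Lambda_r$ are mutually orthogonal by \eqref{orth}. Hence $\|g_{I\cap T}\|\le2(\sum_r\|\Lambda_r\|^2)^{1/2}$, and so
\begin{equation}\label{trim}
\|a_{I\cap T}\|^2\le K|I\cap T| .
\end{equation}
Because $|T|=o(n)$ and $L\log^2n=o(n)$, \eqref{untrim} and \eqref{trim} imply \eqref{W1} and \eqref{W2}.

\smallskip
\noindent\emph{STEP 3: the largest weight.}
Let $x_k\in J_r$. The indices $i$ in later cells have $a_i(k)=0$. The trimmed indices in $J_r$ have $g_i(k)=0$, so by \eqref{harm} the indices in $J_r$ contribute at most $1+K\log^2n$ to $|a_I(k)|$. Let $I'$ be the part of $I$ in earlier cells. By \eqref{ai}, $a_{I'}$ is a polynomial of degree at most $q$ on $J_r$. So \eqref{cell} and \eqref{W1} give
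\begin{equation*}
a_{I'}(k)^2\le\frac{KL}n\|a_{I'}\|^2\le\frac{K|I|L}n ,
\end{equation*}
which proves \eqref{W3}.
\end{proof}

\end{document}
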